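# Dynamic Regret of Adversarial MDPs with Arbitrary Unknown Transition and General Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs with adversarial losses, an unknown transition and a very large state space. Existing dynamic regret bounds that are optimal in the number of episodes $K$ and the occupancy path length $\bar P_K$ require a tabular or linear transition. We place no assumption on the transition. Instead, the compared policies come from an arbitrary finite class $\Pi$, whose likelihood ratios against a reference policy are at most $C$. For full-information losses fixed in advance, we give an algorithm whose dynamic regret is $\widetilde{\mathcal O}(\sqrt{CK\log|\Pi|}+\sqrt{K\bar P_K})$ after a polynomial burn-in, up to polynomial factors in the horizon. It needs no knowledge of $\bar P_K$, and its regret depends only logarithmically on the number of states. Both terms are matched by lower bounds. Exploration and adaptation therefore decouple even when the transition cannot be learned. We also show that both conditions on the losses are needed. Under bandit feedback the minimax rate becomes $K^{2/3}\bar P_K^{1/3}$. Against an adaptive adversary it is at least $K^{2/3}$, even with full information and $\bar P_K\le1$.

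## Introduction

In an adversarial Markov decision process (MDP), the dynamics stay fixed while the loss function changes between episodes. Write $L_k(\pi)$ for the expected loss of policy $\pi$ in episode $k$. The classical criterion is the static regret

$$\mathrm{Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\min_{\pi\in\Pi}\sum_{k=1}^K L_k(\pi).\tag{1}$$

When no single policy is good throughout, a more informative criterion is the dynamic regret against a sequence $\pi_1^c,\dots,\pi_K^c\in\Pi$,

$$\text{D-Reg}_K=\sum_{k=1}^K L_k(\pi_k)-\sum_{k=1}^K L_k(\pi_k^c).\tag{2}$$

Its difficulty is measured by $\bar P_K$, the distance travelled by the occupancy measures of the compared policies.

Li, Zhao, and Zhou (2024a) bounded (2) by an exploration term that does not involve $\bar P_K$, plus an adaptation term of order $\sqrt{K\bar P_K}$ that does not involve the model. Their argument learns the transition in $\ell_1$ distance. It was carried out for three models, and in each the bound is polynomial in the number of states $S$. They asked whether this dependence can be removed, and whether the results extend to bandit feedback. Behind both questions lies a more basic one: *do exploration and adaptation decouple only because the transition can be learned?*

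We answer this question in the agnostic setting, where the transition is arbitrary and only the policy class is restricted. The rates in $K$ and a path-length budget $\gamma\ge1$ are as follows.

| Feedback | Adversary | Minimax dynamic regret | Theorems |
|---|---|---|---|
| Full information | Oblivious | $\widetilde\Theta(\sqrt{K\gamma})$, without knowing $\gamma$ | 2, 3 |
| Bandit | Oblivious | $\widetilde\Theta(K^{2/3}\gamma^{1/3})$ | 4, 5 |
| Full information | Adaptive | $\Omega(K^{2/3})$, already at $\gamma=1$ | 5 |

The first row is our main result. The two standard approaches both stop at $K^{2/3}$. Evaluating policies on purely exploratory trajectories needs too many such episodes. Importance weighting of the current trajectory uses only bandit feedback, so the second row applies to it.

The learner must therefore re-evaluate old trajectories under new losses. This creates two feedback loops that invalidate the usual concentration bounds.

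1. The weight given to an old trajectory depends on later policies, which depend on that trajectory. We remove this loop with a *cascade* of learners, each of which evaluates policies on its predecessor's data. Whenever those data cover the comparator poorly, the predecessor's regret bound contains a negative term that pays for the error.
2. A policy must be rewarded for reaching poorly covered trajectories. If this bonus is computed from a sample, the learner may cover the sample and miss the population. We keep the sample hidden and release only a synthetic measure, which is stable under the addition of any one sample point.

We first review related work and give the setup. We then present the framework, complete it for full information, and treat the other two cases. All proofs are in the appendix.

## Related Work

**RL with Adversarial Losses.** Occupancy-measure methods were developed by Zimin and Neu (2013) and extended to unknown transitions by Rosenberg and Mansour (2019). For static regret in tabular MDPs, Tiapkin, Chzhen, and Stoltz (2025) obtained the optimal dependence on $S$ under full information. Kulkarni et al. (2026) and Levy et al. (2026) obtained it under bandit feedback, and Li and Tsuchiya (2026) attained the minimax rate. These results concern tabular or linear transitions.

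**Agnostic RL.** Kearns, Mansour, and Ng (1999) evaluate a whole policy class from uniformly random trajectories, at a cost exponential in the horizon. Jia et al. (2023) study when this cost can be avoided. Papini et al. (2019) reuse on-policy trajectories through multiple importance sampling. In these works the loss does not change.

**Dynamic Regret.** Zhao, Li, and Zhou (2022) obtained the optimal dependence on $\bar P_K$ for a known transition. Li, Zhao, and Zhou (2024a) treated unknown tabular, linear and linear mixture transitions. The same authors later removed the polynomial dependence on $S$ for linear mixtures (2024b).

For contextual bandits with a policy class, known bounds depend on the number of switches or on the variation of the data distribution (Luo et al. 2018; Chen et al. 2019). Both can be of order $K$ while $\bar P_K\le1$. The quantity $\bar P_K$ is closer to the concept drift of Helmbold and Long (1994). Marinov and Zimmert (2021) and Zhang (2026) study adaptation to an unknown number of switches in bandits.

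We know of no earlier $\sqrt{K\bar P_K}$ bound that is polylogarithmic in $S$ for an unstructured unknown transition.

## Problem Setup

**Episodic Adversarial MDPs.** There are $A$ actions and $S$ states. The states form layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{s_{H+1}\}$, and an unknown transition $\mathbb P$ leads from each layer to the next.

In each of $K\ge3$ episodes, the learner picks a policy $\pi_k$, possibly at random. It observes a trajectory $\tau_k=(s_1,a_1,\dots,s_H,a_H)$ and then the whole loss function $\ell_k:\mathcal S\times\mathcal A\to[0,1]$. Unless stated otherwise the losses are *oblivious*: they are fixed before play, and may depend on $\mathbb P$.

**Policy Class.** Let $\Pi$ be a finite class of stochastic Markov policies. The learner may play outside $\Pi$. Let $\mathcal T$ be the set of trajectories, and put $\pi(\tau)=\prod_h\pi(a_h|s_h)$. Every function of a policy is extended to mixtures of policies by averaging.

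The learner is given a reference policy or mixture $\pi_0$ and a number $C\ge1$ such that

$$\pi(\tau)\le C\pi_0(\tau)\qquad\text{for all }\pi\in\Pi,\ \tau\in\mathcal T.$$

This condition does not involve $\mathbb P$ and can always be met. The uniform policy gives $C=A^H$, and the uniform mixture over $\Pi$ gives $C=|\Pi|$.

Let $\nu$ be the unknown law of a trajectory under $\pi_0$. The ratio $\rho_\pi(\tau)=\pi(\tau)/\pi_0(\tau)\in[0,C]$, with $0/0=0$, is known, and the trajectory law of $\pi$ is $\rho_\pi\nu$. For a measure $w$ on $\mathcal T$ we write $w(f)=\sum_\tau w(\tau)f(\tau)$. We work with the rewards

$$r_k(\tau)=1-\frac1H\sum_h\ell_k(s_h,a_h),\qquad R_k(\pi)=\nu(\rho_\pi r_k)=1-L_k(\pi)/H.$$

**Dynamic Regret.** The compared policies form a fixed sequence in $\Pi$, which may depend on $\mathbb P$ and on all the losses. Let $q^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$, and set $\bar P_K=\sum_{k\ge2}\|q^{\pi_k^c}-q^{\pi_{k-1}^c}\|_1$. Appendix A shows that

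$$D(\pi,\pi'):=\nu(|\rho_\pi-\rho_{\pi'}|)\le2\|q^\pi-q^{\pi'}\|_1.\tag{3}$$

The notation $\mathcal O$ hides universal constants, and $\widetilde{\mathcal O}$ also hides powers of $\log(SAK)$.

## A General Framework

The framework has three components: value estimation, an exploration bonus and a policy update. Its parameters are

$$\iota=\log(|\Pi|^2K^4),\qquad \Lambda=2\log_2\big(2K(SA)^H\big),\qquad n=\big\lceil\sqrt{CK\iota\Lambda}\,\big\rceil,$$

$$I=\Big\lceil\log_2\frac n{C\Lambda}\Big\rceil,\qquad \alpha=2\sqrt{C\iota/n},\qquad \epsilon=C\iota\Lambda/n.$$

If $n\log_2(4K)>K$, the bound of Theorem 2 follows from $\text{D-Reg}_K\le HK$. We therefore assume $n\log_2(4K)\le K$ in the design and analysis of the algorithm. This gives

$$3C\iota\Lambda\le n\le K,\qquad (I+1)n\le K,\qquad \alpha\le1,\qquad K\epsilon\le n.\tag{4}$$

**Value Estimation.** A warm-up plays $\pi_0$ for $(I+1)n$ episodes. Its trajectories are split into one *public* sample and $I$ *hidden* samples, each of size $n$. Let $\hat\nu$ be the empirical measure of the public sample, and define

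$$\hat R_k(\pi)=\hat\nu(\rho_\pi r_k),\qquad \hat D(\pi,\pi')=\hat\nu(|\rho_\pi-\rho_{\pi'}|).$$

**Lemma 1.** *With probability at least $1-1/K$, for all $k$ and all $\pi,\pi'\in\Pi$,*

$$|\hat R_k(\pi)-R_k(\pi)|\le\alpha,\qquad \hat\nu(\rho_\pi)\le2,\qquad D(\pi,\pi')\le2\hat D(\pi,\pi')+\epsilon.$$

The error $\alpha$ is of order $K^{-1/4}$, so these estimates must be refined. From now on, $k$ and $t$ range over the episodes after the warm-up.

We run learners $i=1,\dots,I$. Learner $i$ proposes a distribution $Q_k^i$ on $\Pi$. Episode $k$ is assigned to a learner $i_k$, drawn independently with probabilities $p_i=2^{i-1}/(2^I-1)$. Set $\lambda_i=2^iC$, and define

$$N_k^i=\sum_{t<k:\,i_t=i}\rho_{Q_t^i},\qquad \varphi_k^i=\frac{\lambda_i}{\lambda_i+N_k^i},\qquad u_k^i(\pi)=\nu(\rho_\pi\varphi_k^i).$$

The known function $N_k^i$ on $\mathcal T$ records how intensely learner $i$ has sampled each trajectory. The unknown number $u_k^i(\pi)$ measures how much of $\pi$ it has left uncovered. Its data give the estimate

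$$\hat R_k^i(\pi)=\sum_{t<k:\,i_t=i}\frac{\rho_\pi(\tau_t)\,r_k(\tau_t)}{\lambda_i+N_k^i(\tau_t)}.$$

This combines the balance heuristic (Veach and Guibas 1995) with implicit exploration (Neu 2015), used pessimistically as in Gabbianelli, Neu, and Papini (2024).

Only learner $i+1$ uses $\hat R_k^i$. Hence the trajectories of learner $i$ never influence its own policies. Restoring independence by layering the data goes back to Auer (2002).

**Lemma 2.** *Let $\epsilon_i=2^{-i}\iota$. In Algorithm 1, with probability at least $1-1/K$, for all $i,k,\pi$,*

$$R_k(\pi)-2u_k^i(\pi)-\epsilon_i\le\hat R_k^i(\pi)\le R_k(\pi)+\epsilon_i.$$

We turn this estimate into a small Lipschitz correction to $\hat R_k$. With $\mathrm{clip}$ the projection onto $[-\alpha,\alpha]$, set $\Delta_k^0=-\alpha$ and

$$\Delta_k^i(\pi)=\max_{\pi'\in\Pi}\Big\{\mathrm{clip}\big(\hat R_k^i(\pi')-\hat R_k(\pi')\big)-3\hat D(\pi,\pi')\Big\}.$$

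**Exploration Bonus.** Learner $i$ has its own copy of a subroutine, EstimateCoverage. This copy uses only the $i$-th hidden sample, its own coins, and the queries of learner $i$. It returns a measure $w_k^i$ on $\mathcal T$, whose error is

$$\xi_k^i=\max_{\pi\in\Pi}\big[u_k^i(\pi)-8w_k^i(\rho_\pi\varphi_k^i)\big]_+.$$

The bonus and the gain of learner $i$ are

$$b_k^i(\pi)=\min\Big\{\alpha,\ \min_{\pi'\in\Pi}\big[8w_k^i(\rho_{\pi'}\varphi_k^i)+2\hat D(\pi,\pi')\big]\Big\},$$

$$G_k^i=\hat R_k+\Delta_k^{i-1}+4b_k^i.\tag{5}$$

**Policy Update.** The function $\Delta_k^{i-1}$ is $3$-Lipschitz for $\hat D$ and takes values in $[-\alpha,\alpha]$. The function $b_k^i$ is $2$-Lipschitz and takes values in $[0,\alpha]$. So each gain has the form

$$G_k=\hat R_k+e_k,\qquad |e_k(\pi)-e_k(\pi')|\le11\min\{\alpha,\hat D(\pi,\pi')\}.\tag{6}$$

**Lemma 3.** *Suppose $\hat\nu(\rho_\pi)\le2$ for all $\pi\in\Pi$. There is a deterministic online algorithm choosing distributions $Q_k$ on $\Pi$ with the following property. For all gains of the form (6) and all compared policies, with $\hat P=\sum_k\hat D(\pi_k^c,\pi_{k-1}^c)$,*

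$$\sum_k\big(G_k(\pi_k^c)-G_k(Q_k)\big)\le\mathcal O\Big(\sqrt{(1+\alpha\iota)K(1+\hat P)\log K}\Big).$$

This algorithm applies the two-layer ensemble of Zhang, Lu, and Zhou (2018) and Zhao, Li, and Zhou (2022) to a multi-scale representation of $\Pi$. The representation uses chaining (Gaillard and Gerchinovitz 2015) and a weighted, shifted entropy (Bubeck et al. 2019).

**Algorithm 1: Cascade Framework**

*Input:* $\Pi$, $\pi_0$, $C$, $K$.

1. Play $\pi_0$ for $(I+1)n$ episodes, and form the public and hidden samples.
2. In each later episode $k$:
   - Each learner $i$ obtains $Q_k^i$ from its own copy of the algorithm of Lemma 3.
   - Each learner $i$ sets $w_k^i\leftarrow\text{EstimateCoverage}(\{\rho_\pi\varphi_k^i/C:\pi\in\Pi\})$.
   - Draw $i_k\sim p$ and $\pi_k\sim Q_k^{i_k}$. Play $\pi_k$, and observe $\tau_k$ and $\ell_k$.
   - Update every learner $i$ with the gain (5).

**Theorem 1.** *Suppose that each $w_k^i$ is coordinatewise nondecreasing in $k$ and has total mass at most $2\Lambda$. Then Algorithm 1 satisfies*

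$$\mathbb E[\text{D-Reg}_K]\le4H\sum_{k,i}p_i\,\mathbb E[\xi_k^i]+\mathcal O\Big(Hn\log K+H\sqrt{(1+\alpha\iota)K\bar P_K\log K}\Big).$$

**Remark 1.** The quantities $u_k^i(\pi_k^c)$ can be large, and the proof never bounds them. Each enters the regret of learner $i+1$ with a positive sign and that of learner $i$ with a negative sign. Negative terms play a related role in Agarwal et al. (2017). It remains to control $\xi_k^i$.

## The Full-Information Case

The empirical measure of a hidden sample is not a safe choice for $w_k^i$. The learner could then collect the bonus with policies that cover the sample points and little else.

We instead grow a synthetic measure by multiplicative updates, as in online set cover (Alon et al. 2003) and private multiplicative weights (Hardt and Rothblum 2010). Each update is selected by the exponential mechanism (McSherry and Talwar 2007).

**Algorithm 2: EstimateCoverage**

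*State:* a hidden sample $X_1,\dots,X_n$, and a measure $w$ that is initially $1/|\mathcal T|$ everywhere.

*Input:* a family $\mathcal F_k$ of at most $|\Pi|$ functions from $\mathcal T$ to $[0,1]$.

1. While $\|w\|_1\le\Lambda$ and fewer than $n$ updates have been made over all calls:
   - Give each $f\in\mathcal F_k$ the score $\sum_jf(X_j)-2n\,w(f)-16\iota\Lambda$. Give the symbol $\bot$ the score $0$.
   - Draw from $\mathcal F_k\cup\{\bot\}$ with probability proportional to $\exp(\text{score}/(8\Lambda))$.
   - If $\bot$ is drawn, leave the loop. If $f$ is drawn, update $w\leftarrow w\cdot(1+f)$ pointwise.
2. Return $w_k=w$.

There may be about $\sqrt K$ updates, but the weight of one trajectory can double only $\Lambda$ times. Each sample point therefore has little influence on the whole run. This per-point accounting follows Gupta et al. (2010). The passage from stability to generalization follows Dwork et al. (2015) and Bassily et al. (2016).

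**Lemma 4.** *Consider at most $K$ calls. Suppose each $\mathcal F_k$ is determined by the earlier outputs and by randomness independent of the hidden sample and of the subroutine's coins. Then $w_k$ is nondecreasing, $\|w_k\|_1\le2\Lambda$, and for each $k$,*

$$\mathbb E\max_{f\in\mathcal F_k}\big[\nu(f)-8w_k(f)\big]_+\le100\,\iota\Lambda/n.$$

Lemma 4 and Theorem 1 give our main result.

**Theorem 2.** *Let $\kappa=1+\min\{\iota,(C\iota^5/K)^{1/4}\}$. For every transition, every oblivious loss sequence and every sequence of compared policies in $\Pi$, Algorithm 1 with subroutine Algorithm 2 satisfies*

$$\mathbb E[\text{D-Reg}_K]\le\mathcal O\Big(H\sqrt{CK\iota\Lambda}\,\log K+H\sqrt{\kappa K\bar P_K\log K}\Big).$$

*In particular, for $|\Pi|\ge2$ and $K\ge C\iota^5$,*

$$\mathbb E[\text{D-Reg}_K]\le\widetilde{\mathcal O}\Big(H^{3/2}\sqrt{CK\log|\Pi|}+H\sqrt{K\bar P_K}\Big).$$

**Remark 2.** For $K\ge C\iota^5$, the adaptation term involves none of $S$, $C$ and $\Pi$. Up to logarithms, it is within $\sqrt H$ of the term $\sqrt{HK\bar P_K}$ for a *known* transition (Zhao, Li, and Zhou 2022). For smaller $K$ it grows by at most a factor $\sqrt{1+\iota}$.

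**Remark 3.** A deterministic class of Natarajan dimension $d$ has $\log|\Pi|\le d\log(SA^2)$ (Natarajan 1989). The theorem thus covers parametric policies, such as those greedy for a linear score, with no linearity in the transition or the losses.

**Remark 4.** The Markov property is used only in (3). If path length is measured by $D$, the theorem also holds for partially observable dynamics and history-dependent policies.

We now show that both terms are necessary.

**Theorem 3.** *Let $A\ge2$, $H\ge3$, $d\ge1$, $C=A^{H-2}$, $K\ge dC$ and $0<\gamma\le K$. There is a policy class on at most $dC+4$ states, with ratio bound $C$ and $|\Pi|=C^d$, for which the following holds. For every algorithm there are a transition, oblivious full-information losses, and compared policies with $\bar P_K\le\gamma$ such that*

$$\mathbb E[\text{D-Reg}_K]\ge\Omega\big(\sqrt{dCK}+\sqrt{K\gamma/H}\big).$$

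**Remark 5.** Past the burn-in, Theorem 2 is therefore optimal in $C$, $\log|\Pi|$, $K$ and $\bar P_K$ simultaneously, up to logarithms and polynomial factors in $H$. A cost exponential in $H$ is unavoidable for general classes, but it appears only in the exploration term.

## The Bandit and Adaptive Cases

Under bandit feedback the learner sees only the losses along its own trajectory. The following upper bound is a standard consequence of Exp4 (Auer et al. 2002).

**Theorem 4.** *For each $\gamma>0$ there is a bandit-feedback algorithm such that, for every transition, all oblivious losses and all compared policies with $\bar P_K\le\gamma$,*

$$\mathbb E[\text{D-Reg}_K]\le\mathcal O\big(H\sqrt{CK\iota}+H(C\iota\gamma)^{1/3}K^{2/3}\big).$$

The exponent $2/3$ cannot be improved. The hard class is a product of the star-shaped classes familiar from active learning (Hanneke and Yang 2015).

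**Theorem 5.** *Let $A\ge2$, $d\ge1$, $\gamma\ge1$ and $K\ge216\,\gamma dA$. There is a policy class with $H=3$, $C=A$, $|\Pi|\le K^d$ and $S\le2K^5$ for which the following holds. In each of the two settings below, every algorithm suffers*

$$\mathbb E[\text{D-Reg}_K]\ge\Omega\big((dA\gamma)^{1/3}K^{2/3}\big)$$

*on some instance with $\bar P_K\le\gamma$:*

*(a) bandit feedback with oblivious losses;*

*(b) full information with losses that may depend on past trajectories, provided $\gamma\le A$.*

**Remark 6.** On this class, static regret is of order $\sqrt K$ under both full-information and bandit feedback, and so is the regret against a bounded number of abrupt switches. Gradual drift of total length one is what separates the two kinds of feedback.

## Conclusion and Future Work

With full-information oblivious losses, exploration and adaptation decouple for every transition and every finite policy class, at the optimal rate and with no knowledge of the non-stationarity. With bandit feedback or adaptive losses, the exponent of $K$ changes.

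Several questions remain. Our guarantee holds in expectation, has a burn-in, and is not tight in $H$. The algorithm enumerates policies and trajectories, so an oracle-efficient version would be valuable. We have also not determined the exact rate for adaptive full-information losses when $\bar P_K$ is large.

## Appendix

### A. Proofs of (3) and of Lemmas 1 and 2

**Inequality (3).** Consider the hybrid policies that follow $\pi$ up to some layer and $\pi'$ afterwards. Write $q=q^\pi$, $q'=q^{\pi'}$ and $q(s)=\sum_aq(s,a)$. Summing the distances between consecutive hybrids gives

$$D(\pi,\pi')\le\sum_sq(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1.$$

The term for $s$ is at most $\sum_a|q(s,a)-q'(s,a)|+|q(s)-q'(s)|$, and this is at most $2\sum_a|q(s,a)-q'(s,a)|$. ∎

**Lemma 1.** Let $f:\mathcal T\to[0,C]$ be fixed and let $\theta\in(0,1]$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\pm\theta f/C$. By Markov's inequality, with probability at least $1-2e^{-\iota}$,

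$$|\hat\nu(f)-\nu(f)|\le\theta\nu(f)+\frac{C\iota}{\theta n}.$$

For $f=\rho_\pi r_k$ and $f=\rho_\pi$, take $\theta=\alpha/2$. For $f=|\rho_\pi-\rho_{\pi'}|$, take $\theta=1/2$ and use $\Lambda\ge4$. A union bound over these at most $3|\Pi|^2K$ functions finishes the proof. ∎

**Lemma 2.** Realize $(\pi_t,\tau_t)$ as a function of $Q_t^{i_t}$ and an independent seed attached to episode $t$. Fix $i$. Condition on:

- the warm-up data;
- all assignments $i_t$;
- all coins of the subroutines;
- the seeds of the episodes assigned to learners $1,\dots,i-1$.

The losses are fixed. The gains of a learner involve only the warm-up data, its own subroutine, its own earlier distributions, and its predecessor's distributions and trajectories. By induction on the learner and on time, the conditioning determines the entire sequence $(Q_t^i)_t$. The trajectories $\tau_t$ with $i_t=i$ are therefore conditionally independent, with laws $\rho_{Q_t^i}\nu$, and $N_k^i$ is a fixed function.

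Fix $k$ and $\pi$. Write $N=N_k^i$, $\varphi=\varphi_k^i$ and $Z=2^i\rho_\pi r_k/(\lambda_i+N)$. Then $0\le Z\le\varphi\le1$, and $NZ=2^i\rho_\pi r_k(1-\varphi)$. Hence, conditionally,

$$\log\mathbb E\,e^{\pm2^i\hat R_k^i(\pi)}\le\nu\big(N(\pm Z+Z^2)\big)\le2^i\,\nu\big(\rho_\pi r_k(1-\varphi)(\pm1+\varphi)\big).$$

For the plus sign, this is at most $2^iR_k(\pi)$. For the minus sign, it is at most $-2^i(R_k(\pi)-2u_k^i(\pi))$. So each claimed inequality fails with probability at most $e^{-\iota}$. There are at most $2IK|\Pi|$ of them, and $I\le K$. ∎

### B. Proof of Lemma 3

**Representation.** Let $J=\lceil\log_2K\rceil$ and $\delta_j=2^{-j}\alpha$. Fix any $\sigma_{-1}\in\Pi$.

An *edge of level $0$* is a pair $(\sigma_{-1},\pi')$ with $\pi'\in\Pi$. For $1\le j\le J$, an *edge of level $j$* is a pair $(\pi,\pi')$ with $\hat D(\pi,\pi')\le2\delta_j$. A *chain* is a sequence $\sigma=(\sigma_0,\dots,\sigma_J)$ in which each $(\sigma_{j-1},\sigma_j)$ is an edge of level $j$.

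Map a chain to a positive vector $x(\sigma)$. It has one coordinate for each of the $n$ public sample points $\tau$, and one for each edge of each level:

$$x_\tau(\sigma)=\frac{\rho_{\sigma_J}(\tau)+1}n,\qquad x_{j,\pi,\pi'}(\sigma)=\frac{\delta_j}\iota\Big(\mathbf 1\{(\sigma_{j-1},\sigma_j)=(\pi,\pi')\}+|\Pi|^{-2}\Big).$$

Define a loss vector $l_k$ by

$$l_{k,\tau}=-r_k(\tau),\qquad l_{k,j,\pi,\pi'}=\frac\iota{\delta_j}\big(e_k(\pi)-e_k(\pi')+22\delta_j\big).$$

By (6), the edge losses lie in $[0,44\iota]$. They telescope along a chain, so $\langle x(\sigma),l_k\rangle$ equals $-G_k(\sigma_J)$ plus a constant independent of $\sigma$.

Let $\mathcal X$ be the convex hull of the vectors $x(\sigma)$. To play $x\in\mathcal X$, write it as a mixture of chains by a fixed rule, and let $Q$ be the law of $\sigma_J$. For every $x\in\mathcal X$, the sample coordinates sum to at most $3$, and the level-$j$ coordinates sum to at most $2\delta_j/\iota$. Thus

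$$\sum_cx_c\,l_{k,c}^2=\mathcal O(1+\alpha\iota).$$

**Base learner.** Let $\mathrm{KL}(v,x)=\sum_c(v_c\log(v_c/x_c)-v_c+x_c)$, and fix $\eta\le1$. Start anywhere in $\mathcal X$, and let $x_{k+1}$ be the KL projection of $x_ke^{-\eta l_k}$ onto $\mathcal X$.

Every coordinate of $\eta l_k$ is at least $-1$. The Pythagorean inequality and $e^x\le1+x+x^2$ therefore give, for every $v_k\in\mathcal X$,

$$\eta\langle x_k-v_k,l_k\rangle\le\langle v_k,\log x_{k+1}-\log x_k\rangle+\|x_k\|_1-\|x_{k+1}\|_1+\mathcal O\big(\eta^2(1+\alpha\iota)\big).$$

On $\mathcal X$, each $\log x_c$ ranges over an interval of length at most $y_c$, where $y_c=\log(1+C)$ for sample coordinates and $y_c=\iota$ for edges. Summation by parts gives

$$\sum_k\langle x_k-v_k,l_k\rangle\le\mathcal O\Big(\eta K(1+\alpha\iota)+\frac{\log K}\eta\Big)+\frac1\eta\sum_{k<K}\sum_cy_c|v_{k+1,c}-v_{k,c}|.\tag{7}$$

**Comparator.** Let $\Gamma_k=\sum_{t\le k}\hat D(\pi_t^c,\pi_{t-1}^c)$. Set $\sigma_{k,j}=\pi_t^c$, where $t$ is the first episode with $\lfloor\Gamma_t/\delta_j\rfloor=\lfloor\Gamma_k/\delta_j\rfloor$. The grids are nested, so $\sigma_k$ is a chain.

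Also $\hat D(\sigma_{k,J},\pi_k^c)\le1/K$. Since $G_k$ is $12$-Lipschitz, replacing $\pi_k^c$ by $\sigma_{k,J}$ changes the total gain by at most $12$.

Take $v_k=x(\sigma_k)$ in (7). The level-$j$ edge changes at most $\hat P/\delta_j$ times, and each change adds $2\delta_j$ to the double sum. The policies $\sigma_{k,J}$ run through a subsequence of the compared policies, so the sample coordinates add at most $\hat P\log(1+C)$. The regret of the base learner is thus

$$\mathcal O\Big(\eta K(1+\alpha\iota)+\frac{(1+\hat P)\log K}\eta\Big).$$

**Ensemble.** Run base learners with $\eta=2^{-m}$ for $0\le m\le J$, and combine them by Hedge (Freund and Schapire 1997). Each $G_k$ has range $\mathcal O(1)$, so Hedge adds $\mathcal O(\sqrt{K\log(J+1)})$.

By (4), the step size that balances the two terms is at least $1/K$. If it is at most $1$, the pool contains it within a factor of two. If it exceeds $1$, the claimed bound is at least of order $K$ and holds trivially. ∎

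### C. Proof of Theorem 1

The warm-up costs at most $H(I+1)n$. Failure of Lemma 1 or Lemma 2 costs at most $2H$ in expectation. Conditionally on the past, a later episode has expected regret

$$H\sum_ip_i\big(R_k(\pi_k^c)-R_k(Q_k^i)\big).$$

We bound the sum of these terms on the event that both lemmas hold.

Put $v_k^i=\min\{u_k^i,\alpha\}$ for $i\ge1$, and put $v_k^0=\alpha$ and $\epsilon_0=0$. We claim that, for every $i\ge0$ and pointwise on $\Pi$,

$$R_k-2v_k^i-\epsilon_i\le\hat R_k+\Delta_k^i\le R_k+\epsilon_i+\epsilon.\tag{8}$$

For $i=0$ this follows from Lemma 1. For $i\ge1$, let $g=R_k-\hat R_k$, which takes values in $[-\alpha,\alpha]$. Clipping can only move a number closer to $g(\pi)$, so Lemma 2 gives

$$g-2v_k^i-\epsilon_i\le\mathrm{clip}(\hat R_k^i-\hat R_k)\le g+\epsilon_i.$$

Taking $\pi'=\pi$ in the definition of $\Delta_k^i$ proves the left side of (8). The right side follows from $g(\pi')\le g(\pi)+3\hat D(\pi,\pi')+\epsilon$, which holds by Lemma 1.

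Similarly, for all $\pi,\pi'$,

$$u_k^i(\pi)\le u_k^i(\pi')+D(\pi,\pi')\le8w_k^i(\rho_{\pi'}\varphi_k^i)+\xi_k^i+2\hat D(\pi,\pi')+\epsilon.$$

Hence $b_k^i\ge v_k^i-\xi_k^i-\epsilon$. Combining this with (5) and (8),

$$\begin{aligned}R_k(\pi_k^c)-R_k(Q_k^i)\le{}&\big[G_k^i(\pi_k^c)-G_k^i(Q_k^i)\big]+\big[2v_k^{i-1}(\pi_k^c)-4v_k^i(\pi_k^c)\big]\\&+4b_k^i(Q_k^i)+\big[2\epsilon_{i-1}+5\epsilon\big]+4\xi_k^i.\end{aligned}$$

Multiply by $p_i$ and sum over $i$ and $k$. The last term appears in the theorem. Each of the other four is bounded below by an explicit nonnegative quantity from above, so restricting to the good event causes no difficulty when we take expectations.

*Adaptation.* Apply Lemma 3 to each learner. The compared policies are fixed, so (3) gives $\mathbb E\hat P\le2\bar P_K$. By Jensen's inequality, the contribution is

$$\mathcal O\Big(\sqrt{(1+\alpha\iota)K(1+\bar P_K)\log K}\Big).$$

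The part not involving $\bar P_K$ is $\mathcal O(n\log K)$.

*Coverage of the comparator.* Since $p_{i+1}=2p_i$, the second bracket telescopes over $i$. Its total is at most $2p_1\alpha K$. As $p_1\le2^{1-I}$ and $2^{-I}\iota\le\epsilon$, this is at most $4K\epsilon\le4n$.

*Bonus.* Both $Q_k^i$ and $b_k^i$ are determined before $i_k$ is drawn. Therefore

$$\mathbb E\sum_kp_ib_k^i(Q_k^i)=\mathbb E\sum_{k:\,i_k=i}b_k^i(Q_k^i)\le8\lambda_i\,\mathbb E\sum_\tau w_K^i(\tau)\sum_{k:\,i_k=i}\frac{\rho_{Q_k^i}(\tau)}{\lambda_i+N_k^i(\tau)}.$$

Each fraction $x$ is at most $1$, so $x\le2\log(1+x)$. These logarithms telescope, and the inner sum is at most $2\log(1+K)$. The right side is thus at most $32\Lambda\lambda_i\log(1+K)$. Since $\sum_i\lambda_i\le2^{I+1}C\le4n/\Lambda$, the total is $\mathcal O(n\log K)$.

*Deviations.* We have $p_i\epsilon_{i-1}\le2^{1-I}\iota\le2\epsilon$. The third bracket thus contributes at most $(4I+5)K\epsilon=\mathcal O(n\log K)$. ∎

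### D. Proofs of Lemma 4 and Theorem 2

Condition on the outside randomness in Lemma 4. The queries are then determined by the *transcript* $\omega=(f_1,f_2,\dots)$ of all draws, where $\bot$ counts as the zero function in the formulas below. There are at most $n+K\le2K$ draws. Let $\tilde\nu$ be the empirical measure of the hidden sample.

**Step 1: each trajectory takes part in few updates.** The measure $w$ never decreases. An update at most doubles a mass that is at most $\Lambda$, so $\|w\|_1\le2\Lambda$ always. Since $1+f\ge2^f$ on $[0,1]$, every transcript satisfies

$$\sum_tf_t(x)\le\log_2(2\Lambda|\mathcal T|)\le\Lambda\qquad\text{for all }x\in\mathcal T.\tag{9}$$

**Step 2: accuracy on the sample.** A draw has score more than $8\iota\Lambda$ below the maximum with probability at most $|\Pi|e^{-\iota}$. With probability at least $1-1/K$, this never happens.

On that event, every function used in an update satisfies

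$$\tilde\nu(f_t)\ge2w(f_t)+8\iota\Lambda/n,$$

where $w$ is the measure before the update. By (9), $\sum_t\tilde\nu(f_t)\le\Lambda$. Hence there are at most $n/(8\iota)<n$ updates. Each adds $w(f_t)$ to the mass, so the mass never exceeds $1+\Lambda/2\le\Lambda$.

Every call therefore ends by drawing $\bot$. At that moment all scores are at most $8\iota\Lambda$, so

$$\tilde\nu(f)\le2w_k(f)+24\iota\Lambda/n\qquad\text{for all }f\in\mathcal F_k.\tag{10}$$

**Step 3: stability.** Let $\beta=1/(8\Lambda)$, and fix $X_1,\dots,X_{n-1}$. Let $P'$ be the law of the transcript when the term $f(X_n)$ is omitted from every score. Let $P_x$ be its law when $X_n=x$. Write $\mathbb E_t'$ for the expectation over the $t$-th draw under $P'$, given the earlier draws. Then

$$\frac{P_x(\omega)}{P'(\omega)}=\prod_t\frac{e^{\beta f_t(x)}}{\mathbb E_t'\,e^{\beta f(x)}}.$$

By (9), this ratio is at most $e^{1/8}$. Since $e^{\beta f}\le1+2\beta f$, it is at least $\exp(-2\beta\sum_t\mathbb E_t'f(x))$.

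Because $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t\big(\tfrac12\mathbb E_t'f(x)-f_t(x)\big)$ is a supermartingale under $P'$. Together with (9), this gives

$$P'\Big(\sum_t\mathbb E_t'f(x)\ge4\Lambda\Big)\le e^{-\Lambda}\le1/K.$$

So, for each $x$, the ratio is at least $1/e$ outside an event of $P'$-probability at most $1/K$.

**Step 4: accuracy on the population.** Let $g$ maximize $\nu(f)-8w_k(f)$ over $\mathcal F_k\cup\{0\}$, with ties broken by a fixed rule. Then $g$ is determined by the transcript. Let $\mathbb E'$ denote expectation over $X_1,\dots,X_{n-1}$ and $\omega\sim P'$.

The scores are symmetric in the sample points. The two bounds of Step 3 therefore give

$$\mathbb E\,\tilde\nu(g)=\mathbb E\,g(X_n)\ge e^{-1}\big(\mathbb E'\nu(g)-1/K\big),\qquad \mathbb E\,\nu(g)\le e^{1/8}\,\mathbb E'\nu(g).$$

Hence $\mathbb E\,\nu(g)\le4\,\mathbb E\,\tilde\nu(g)+2/K$. Since (10) fails with probability at most $1/K$,

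$$\mathbb E[\nu(g)-8w_k(g)]\le96\iota\Lambda/n+6/K\le100\iota\Lambda/n.$$

This proves Lemma 4. ∎

**Theorem 2.** Fix a learner $i$. The other samples, the other subroutines' coins, the assignments and the episode seeds are independent of its hidden sample and of its subroutine's coins. Given these, its queries depend only on the earlier outputs of its subroutine.

Lemma 4 therefore applies and gives $\mathbb E\xi_k^i\le100\epsilon$. So the first term of Theorem 1 is $\mathcal O(Hn)$. Finally, $\alpha\le\min\{1,2(C\iota/K)^{1/4}\}$, which gives $1+\alpha\iota\le2\kappa$. ∎

### E. Proof of Theorem 3

From $s_1$ the process moves to one of $d$ contexts, uniformly at random. Each context is the root of a deterministic $A$-ary tree with $H-2$ decisions. The last decision leads to one of two states $o_0,o_1$ in layer $H$.

A policy in $\Pi$ selects one of the $C$ action sequences for each context, and takes a fixed action outside the trees. The reference policy is uniform inside the trees and takes the same fixed action outside.

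**First term.** Give $o_1$ loss $1$ and every other state loss $0$, in all episodes. In each context, one uniformly random sequence reaches $o_0$ with probability $1/2+\delta$. The other sequences reach it with probability $1/2$.

Condition on the sequence of contexts. A context visited $t$ times is a $C$-armed Bernoulli bandit, independent of the other contexts. By Auer et al. (2002, Lemma A.1 and the proof of Theorem A.2), any algorithm pulls the best arm at most

$$\frac tC+\frac t2\sqrt{-\frac tC\log(1-4\delta^2)}\le\frac t2+\delta\sqrt{2t^3/C}$$

times in expectation, where the inequality holds for $\delta\le1/4$.

Put $m=K/d$ and $\delta=\sqrt{C/m}/10$. Then $\mathbb Et=m$ and $\mathbb Et^{3/2}\le(2m^2)^{3/4}$. Each context thus contributes regret at least $\delta m/4$ against the best fixed policy. The total is at least $\sqrt{dCK}/40$.

**Second term.** Let one sequence per context lead to $o_0$, and all others to $o_1$. In each episode a fair coin gives loss $1$ to one of these states and loss $0$ to the other.

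Split time into $J=\lceil\gamma/(2H)\rceil$ nearly equal phases, and let the comparator reach the better state of each phase. A switch adds at most $2H$ to the path length, so $\bar P_K\le\gamma$. The learner's expected loss is $K/2$. By Khintchine's inequality, the comparator's is $K/2-\Omega(\sqrt{KJ})$.

Averaging yields a fixed instance in each case. Take the one with the larger bound. ∎

### F. Proof of Theorem 4

Run exponential weights over all sequences in $\Pi$ with at most $J$ switches. There are at most $(K|\Pi|)^{J+1}$ of them. Let $Q_k$ be the induced distribution of the $k$-th policy. Use the unbiased nonnegative loss estimate

$$\rho_\pi(\tau_k)\,(1-r_k(\tau_k))/\rho_{Q_k}(\tau_k).$$

Its second moment, averaged over $\pi\sim Q_k$, is at most $\nu\big(\sum_\pi Q_k(\pi)\rho_\pi^2/\rho_{Q_k}\big)\le C$. The standard analysis gives expected regret $\mathcal O(H\sqrt{CK(J+1)\iota})$ against each such sequence.

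Now let the compared policy be updated only when its cumulative $D$-length reaches a new multiple of $2\gamma/J$. By (3), the resulting sequence has at most $J$ switches. Its total loss differs from the comparator's by at most $2HK\gamma/J$. Take $J=\lceil(K\gamma^2/(C\iota))^{1/3}\rceil$. ∎

### G. Proof of Theorem 5

Set

$$M=\Big\lceil\Big(\frac{8K}{\gamma d(A-1)}\Big)^{1/3}\Big\rceil,\qquad B=M(A-1),\qquad L=dMB,\qquad J=\lfloor K/L\rfloor.$$

The assumptions give $M\ge12$ and $L\le11K/(\gamma M)\le K$. Hence $JL\ge K/2$. Also $J\le\gamma M/8$.

From $s_1$ the process moves uniformly to one of $dM$ contexts, arranged in $d$ blocks of $M$. One action is *safe* and the others are *risky*, so each block has $B$ risky context–action pairs. A policy in $\Pi$ uses exactly one risky pair per block, and the safe action everywhere else. Thus $|\Pi|=B^d\le K^d$. The reference policy is uniform at the contexts and safe elsewhere, so $C=A$.

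There are $J$ phases of $L$ episodes, and any remaining episodes have zero loss. In each phase, each block has one *good* pair, and the comparator uses it. A change of phase alters the comparator on contexts of total probability at most $2/M$. This adds at most $4/M$ to the path length in each of the last two layers, so $\bar P_K\le8J/M\le\gamma$.

**Part (a).** At a context, the safe action has loss $1/2$, the good pair has loss $0$, and the other risky pairs have loss $1$. All remaining losses are zero.

We prove a slightly stronger statement, which part (b) also needs. Suppose the good pairs of earlier phases are disclosed to the learner. Suppose each new good pair is drawn, independently across blocks, uniformly from a known set of $B'\ge B/2$ candidates. Part (a) is the case $B'=B$.

Fix a block and a phase, and fix all randomness up to the end of the phase except this block's current good pair. Consider the *null run*, in which every risky pull in the block has loss $1$ throughout the phase. For a candidate $e$, define:

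- $t_e$, the number of risky pulls in the block during the phase before the first pull of $e$, with $t_e=\infty$ if $e$ is never pulled;
- $V_e$, the number of visits to the context of $e$ during the phase.

If $e$ is the good pair, the true run agrees with the null run until $e$ is first pulled. The regret of every episode is nonnegative. Each wrong risky pull costs at least $1/2$, and so does each visit to the context of $e$ on which $e$ is not pulled. So the regret in this block and phase is at least $\frac12\min\{t_e,V_e\}$.

The finite values of $t_e$ are distinct, so at most $\lceil B/8\rceil$ of them are below $B/8$. Since $B\ge12$, this is at most a $5/12$ fraction of the candidates. The variable $V_e$ is binomial with mean $B$, so Chebyshev's inequality gives $\Pr(V_e<B/8)\le1/8$. The expected regret in the block and phase is therefore at least

$$\frac12\cdot\frac B8\Big(1-\frac18-\frac5{12}\Big)\ge\frac B{40}.$$

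Summing over blocks and phases gives $JdB/40\ge K/(80M)$, which has the claimed order.

**Part (b).** Draw the good pairs of each block without replacement. Since $\gamma\le A$, we have $J\le B/2$, so at least $B/2$ candidates always remain.

Each risky pair $e$ now has immediate loss $0$. It leads to a uniformly random state in its own set $O_e$ of $K^4$ third-layer states. The names of all these states are permuted uniformly at random. The safe action has loss $1/2$ and leads to one further state of loss $0$.

At the start of a phase, for each good pair $e$, the adversary selects a set $Z_e\subset O_e$ of $K^4-K$ states that have not yet been visited. It does so by a rule that ignores their names. During the phase these states have loss $0$, and all other states in $\bigcup_{e'}O_{e'}$ have loss $1$.

Generate the names lazily, giving a state a uniformly random unused name when it first appears in a trajectory or in some $Z_e$. No pair is good twice, so all states of a new set $Z_e$ are still unnamed. Its names are thus a uniformly random set of unused names, independent of $e$. Moreover, except with probability $K^{-3}$ per episode:

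- pulling a current or former good pair $e$ returns a uniformly random name from $Z_e$;
- pulling any other risky pair returns a fresh name.

A bandit learner that is told the former good pairs can generate all of this by itself, since it recognizes a current good pair by its zero loss. It can therefore simulate the full-information learner to within total variation $K^{-2}$. The comparator's total expected loss differs between the two problems by at most $K^{-2}$.

The statement proved in part (a) now gives expected regret at least $K/(80M)-3/K$, which has the claimed order. In both parts, averaging yields a fixed transition, adversary and comparator sequence. ∎
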